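# Singularities, Tails and Lorenz Curves: What Does a Shrinkage Prior Learn?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinkage priors are usually analysed when the sample is large enough to recover the whole signal. We determine what the posterior does when it is not. In Gaussian-design regression with $\log p\ll n\ll p$ and unknown noise variance, we find the limiting error of the posterior mean for every signal of bounded norm, at all but a vanishing fraction of sample sizes. The error is an explicit point on the Lorenz curve of the squared coefficients. The prior enters through one number, which we call its price. For a global-local prior with tail index $\alpha$ and a hyperprior on the global scale, the price is $\max(1,\alpha/2)$, with or without a singularity at zero. It is exactly the factor by which the prior needs more data than the best estimator that knows the unordered magnitudes of the coefficients. In particular, the default Horseshoe is asymptotically optimal signal by signal. The hazard rate of the Lorenz curve governs computation. If it is decreasing, learning is gradual and the optimal error is attainable in polynomial time. If it increases anywhere, the error jumps and standard Gibbs samplers need exponential time over a range of sample sizes.

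## 1 Introduction

Shrinkage priors are intended for problems with many more coefficients than observations. The standard example is the linear model $y=X\theta^*+\sigma z$, with $X\in\mathbb R^{n\times p}$, standard normal noise $z$, and a sparse or compressible signal $\theta^*$. Many such priors are available, and they differ mainly near zero and in the tails.

De Iorio et al. (2025) placed a large class of them, including the Horseshoe (Carvalho et al., 2010), in the Gambel family. They asked whether a singularity at zero matters, and their simulations suggest that it matters little. They also proposed Lorenz curves and hazard rates as tools for comparing priors, but did not connect these tools to the error of the posterior.

Contraction theory answers such questions only in part. Song and Liang (2023) obtain near-optimal rates for polynomial-tailed priors with a tuned scale, when the sparsity $s$ satisfies $s\log p=o(n)$. Adaptive rates and sharper comparisons are given by van der Pas et al. (2017), Song (2020) and Han (2026). The preprint arXiv:2612.38493 compares adaptive shrinkage with an oracle that knows the support. Our concern is different. When $n$ is of order $s\log(p/s)$, or the signal has many small coefficients, part of the signal cannot be learned by any method. One then wants to know which part a given prior learns.

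Exact answers in this regime are known when the signal is drawn from the prior used for inference. Reeves et al. (2019) proved an all-or-nothing transition for binary signals with $s\le p^{1/2-\delta}$. Luneau et al. (2020) found the Bayes risk for signals with finitely many amplitudes and $s=p^c$, $8/9<c<1$. Their formula corresponds to the case $\lambda=1$ of (2) below. For misspecified priors, exact analyses have concentrated on $n\asymp p$. They include the theorem of Barbier et al. (2021) for a Gaussian prior, and the non-rigorous replica calculation of Nagano and Hukushima (2022) for a Horseshoe mode.

We obtain the exact answer for continuous shrinkage priors, including fully Bayesian ones, and for arbitrary deterministic signals of bounded norm. No sparsity or minimum signal strength is assumed. Lorenz curves and hazard rates turn out to be the right tools, provided they are applied to the signal as well as the prior. The Lorenz curve of the signal is the learning curve. The hazard rate of the prior sets the speed at which the posterior moves along it. The hazard rate of the signal decides whether the movement is continuous and whether Gibbs samplers meet a barrier.

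## 2 Preliminaries

We observe independent pairs $(x_i,y_i)$ with
$$x_i\sim\mathcal N(0,I_p),\qquad y_i=x_i'\theta^*+\sigma z_i,\qquad z_i\sim\mathcal N(0,1),$$
where $z_i$ is independent of $x_i$. Limits are taken as a reference sample size $N$ tends to infinity, with
$$\log p=o(N),\qquad N=o(p),\qquad \|\theta^*\|\le B. \tag{1}$$
The constants $B,\sigma>0$ are fixed and unknown. The signal may depend on $N$ in any way. Put
$$L=\log(p/N),\qquad m=N/L .$$
Both tend to infinity, and $m$ is the order of the number of coefficients that $N$ observations can locate.

The model is fitted with coefficients $\theta$ and noise variance $v$, under a prior $\Pi$ that may depend on $p$ and $N$. All priors are *symmetric*, that is, invariant under permutations and sign changes of the entries of $\theta$. The posterior from $n$ observations is $\Pi_n$, and $\hat\theta_n$ is its mean (zero if undefined). For $S\subseteq\{1,\dots,p\}$, the vector $\theta_S$ equals $\theta$ on $S$ and zero elsewhere.

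The Gambel prior with parameters $(q,a,b,\xi)$ is the law of $(\xi Y)^{1/q}\zeta$. Here $\zeta$ has a unit-variance Exponential Power density, proportional to $e^{-c|x|^q}$. The independent variable $Y$ has density $y^{b-1}(1+y)^{-a-b}/\mathrm B(a,b)$. The Gambel density is singular at zero if and only if $bq\le1$, and it is asymptotic to a multiple of $|x|^{-aq-1}$ (De Iorio et al., 2025, Corollary 1). The Horseshoe has $q=2$ and $a=b=1/2$.

Rank the entries of $\theta^*$ by decreasing magnitude, breaking ties in a fixed way. Let $T(k)$ be the sum of squares of all but the first $k$. Then
$$T(k)=\|\theta^*\|^2\,\mathcal L(1-k/p),$$
where $\mathcal L$ is the Lorenz curve of the squared coefficients. All proofs are in the Supplement.

## 3 The price of a shrinkage prior

The price measures the prior cost of lifting one specified coefficient above the noise level while the total signal stays bounded.

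**Definition.** A symmetric prior has *price* $\lambda\ge1$ if the following hold for all fixed $M,\varepsilon>0$.

- **(P1)** Uniformly over $v_0\in[1/M,M]$ and vectors $\vartheta$ with $\|\vartheta\|\le M$ and $k\le Mm$ non-zero entries,
$$\Pi(\|\theta-\vartheta\|\le\varepsilon,\ |v-v_0|\le\varepsilon)\ge e^{-\lambda Lk-o(N)}.$$
- **(P2)** For every sequence $\eta$ with $\log(N\eta^2)=o(L)$, uniformly over $|S|\le Mm$,
$$\Pi\Big(\min_{j\in S}|\theta_j|>\eta,\ \|\theta_{S^c}\|\le M\Big)\le e^{-\lambda L|S|+o(N)}.$$

A symmetric variable $\omega$ has *tail index* $\alpha\in(0,\infty)$ if the hazard rate $r_\omega$ of $|\omega|$ satisfies $x\,r_\omega(x)\to\alpha$ as $x\to\infty$. Nothing is assumed near zero. The Gambel prior has $\alpha=aq$, and the Horseshoe has $\alpha=1$.

**Proposition 1.** *Let $v$ be independent of $\theta$, with a fixed positive continuous density. In (i) and (ii), let $\theta_j=\tau\omega_j$, where the $\omega_j$ are i.i.d. from a fixed law with tail index $\alpha$.*

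*(i) If $\tau$ has a fixed density bounded below near zero by a multiple of a power of $\tau$, the price is $\max(1,\alpha/2)$. The same holds with $\tau$ replaced by $\tau\sqrt v$.*

*(ii) If $\tau$ is deterministic and $\alpha L^{-1}\log\{1/(\tau\sqrt N)\}\to\lambda>\max(1,\alpha/2)$, the price is $\lambda$.*

*(iii) Let the $\theta_j$ be i.i.d. Gambel given $b$, with $(q,a,\xi)$ fixed, and let $b$ have a hyperprior as in (i). If $\log\log p=o(L)$, the price is $1$, whatever the value of $aq$.*

Part (i) includes the default Horseshoe with a half-Cauchy global scale. It shows that a fixed singularity, however strong, does not affect the price. Part (iii) shows that a singularity of *learned* strength can replace heavy tails. Shrinking through a vanishing shape parameter is the mechanism of the Dirichlet–Laplace prior (Bhattacharya et al., 2015).

Part (ii) covers the calibration $\xi^{2/q}=C/(pN^\rho\log N)$, $aq>2$, in Theorem 5 of De Iorio et al. (2025). For $N=p^\nu$ with $0<\nu<1$, its price is $\frac{aq}{2}\{1+\rho\nu/(1-\nu)\}$, which always exceeds one.

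## 4 Characterization of the posterior

### 4.1 Lorenz curves as learning curves

For real $n>0$, let $k_n$ be the smallest minimiser of
$$k\longmapsto \frac n2\log\{\sigma^2+T(k)\}+\lambda Lk. \tag{2}$$
Let $S_n$ index the $k_n$ largest entries of $\theta^*$, and put
$$\vartheta_n=\theta^*_{S_n},\qquad T_n=T(k_n).$$
The function $n\mapsto T_n$ is non-increasing. A sequence $n\asymp N$ is *regular* if $T_{n'}-T_n\to0$ whenever $n'/n\to1$. This excludes only sample sizes that sit at a jump of $T_n$.

**Theorem 1.** *Assume (1), and let the prior have price $\lambda$.*

*(i) For regular $n$, a draw $(\theta,v)$ from $\Pi_n$ satisfies*
$$\|\theta_{S_n}-\vartheta_n\|=o_P(1),\qquad \langle\theta,\theta^*-\vartheta_n\rangle=o_P(1),$$
$$\|\theta-\theta^*\|^2+v=\sigma^2+2T_n+o_P(1). \tag{3}$$

*(ii) For every $\varepsilon>0$,*
$$\sup_{\|\theta^*\|\le B}\ \frac1N\sum_{n=1}^N\mathbb P\big(\|\hat\theta_n-\vartheta_n\|>\varepsilon\big)\longrightarrow0 .$$

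Thus, at all but a vanishing fraction of sample sizes, the posterior mean is asymptotically the best $k_n$-term approximation of the truth, and
$$\|\hat\theta_n-\theta^*\|^2=\|\theta^*\|^2\,\mathcal L(1-k_n/p)+o_P(1).$$
Two priors with the same price therefore give asymptotically the same estimate. Their posterior spreads may differ, but by (3) any additional spread in $\theta$ is subtracted exactly from the noise variance.

### 4.2 Optimality

Write $T_n^\circ$ for $T_n$ with $\lambda=1$. The next result extends the lower bound of Luneau et al. (2020), in the linear model, to arbitrary signals.

**Theorem 2.** *Assume (1), and let $n$ be regular for $\lambda=1$. Generate the data from a uniformly random signed permutation $\theta^\circ$ of $\theta^*$. Every estimator $\tilde\theta$, even one that knows $\sigma$ and the unordered magnitudes of $\theta^*$, satisfies*
$$\mathbb P\big(\|\tilde\theta-\theta^\circ\|^2\le T_n^\circ-\varepsilon\big)\to0\qquad\text{for all }\varepsilon>0 .$$
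*If $\tilde\theta$ is equivariant under signed permutations of the predictors, the same holds at the fixed signal $\theta^*$.*

Dividing (2) by $\lambda$ shows that $T_n=T^\circ_{n/\lambda}$, which gives the following.

**Corollary 1.** *For the priors of Proposition 1(i), in the sense of Theorem 1(ii),*
$$\|\hat\theta_n-\theta^*\|^2=T^\circ_{n/\max(1,\alpha/2)}+o_P(1).$$

A fully Bayesian Gambel prior with $aq\le2$ is therefore optimal at every signal. One with $aq>2$ performs like the optimal estimator applied to a fraction $2/(aq)$ of the data. The parameter $b$ plays no role in either case.

### 4.3 Decreasing hazard and gradual learning

From now on suppose that
$$T(\lfloor xm\rfloor)\to\ell(x)\qquad(x>0),$$
and set $\ell(0)=\ell(0+)$. By Helly's theorem this always holds along a subsequence. The function $\ell$ is convex and non-increasing.

Think of the variance of $y_i$ as distributed over the ranks of the coefficients, with the noise at rank infinity. Its unnormalised survival function is $\sigma^2+\ell$, and its hazard rate is
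$$r(x)=\frac{-\ell'(x+)}{\sigma^2+\ell(x)}.$$
We call $r$ *decreasing* if it is strictly decreasing wherever it is positive. The limit of (2), divided by $N$, is
$$\Phi_t(x)=\frac t2\log\{\sigma^2+\ell(x)\}+\lambda x,\qquad t=\lim n/N>0.$$

**Proposition 2.** *If $\Phi_t$ has a unique minimiser $x_t$ on $[0,\infty)$, then $n$ is regular and $T_n\to\ell(x_t)$. If $r$ is decreasing, this holds for every $t$, with*
$$x_t=\inf\{x>0:\ r(x)\le2\lambda/t\},$$
*and the learning curve $t\mapsto\ell(x_t)$ is continuous. Otherwise the learning curve has a jump.*

**Example 1.** Let $\theta^*$ have $s\sim cm$ non-zero entries of equal magnitude, with $\|\theta^*\|^2=R\sigma^2$. The hazard increases on $(0,c)$. The error falls from $\|\theta^*\|^2$ to zero at
$$n=\frac{2\lambda sL}{\log(1+R)}.$$
The untuned Horseshoe thus attains the information-theoretic threshold.

**Example 2.** For geometrically decaying coefficients, $\ell(x)=R\sigma^2e^{-x}$, the hazard is decreasing. The limiting error is $\sigma^2\min\{R,\ 2\lambda/(t-2\lambda)_+\}$.

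## 5 Algorithms

### 5.1 MCMC when the hazard increases somewhere

Suppose that, under the prior, $\theta_j=\gamma_j\zeta_j$, where the $\zeta_j$ are i.i.d. Exponential Power variables independent of the positive scales $\gamma$ and of $v$. This covers Gambel priors and all scale mixtures of normals.

A *scale sampler* is a Markov chain whose state contains $(\theta,\gamma,v)$ and whose iteration is a sequence of posterior-preserving updates. Only one update changes $\theta$, and that update leaves $\gamma$ fixed. Gibbs samplers of the form used by De Iorio et al. (2025) and Makalic and Schmidt (2016) are of this type. The mixing time is the number of iterations needed to come within total variation $1/4$ of the posterior from the worst start. Define the barrier
$$\Delta_t=\sup_{0<x_1<x_0<x_2}\big[\Phi_t(x_0)-\max\{\Phi_t(x_1),\Phi_t(x_2)\}\big].$$

**Theorem 3.** *Assume (1), let the prior have price $\lambda$, and let $n/N\to t$ with $\Delta_t>0$. For every $\varepsilon>0$, with probability tending to one, every scale sampler has mixing time at least $e^{(\Delta_t-\varepsilon)N}$. Moreover, $\Delta_t>0$ on some interval of $t$ if and only if $r$ fails to be non-increasing.*

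In Example 1 the barrier is positive throughout the window
$$\frac{2\lambda sL}{R}<n<2\lambda sL\Big(1+\frac1R\Big),$$
with the inequalities strict in the limit. Barriers to local search for binary signals were found by Gamarnik and Zadik (2022). Scale samplers redraw all $p$ coefficients at once, and Theorem 3 shows that they are trapped nonetheless.

### 5.2 Stagewise regression when the hazard is decreasing

Fix $\mu>1$ and start from $J_0=\varnothing$. Let $\theta^i$ be the least squares estimate on the columns in $J_i$, let $e_i=y-X\theta^i$, and put
$$J_{i+1}=J_i\cup\{j:\ \langle X_j,e_i\rangle^2>2\mu L\|e_i\|^2\}.$$

**Proposition 3.** *Assume (1), let $r$ be decreasing, and let $n/N\to t$. For every $\varepsilon>0$ there are $\mu>1$ and a fixed $i$ such that $\|\theta^i-\theta^*\|^2\le T_n^\circ+\varepsilon$ with probability tending to one.*

This algorithm is stagewise matching pursuit (Donoho et al., 2012). The benefit of unequal amplitudes is known from superposition codes (Joseph and Barron, 2014), and Takeuchi (2024) analyses message passing under sublinear sparsity. We include Proposition 3 as the counterpart of Theorem 3.

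## 6 Conclusion

When predictors greatly outnumber observations, a fixed singularity has no first-order effect on the posterior mean. With a learned global scale, the tail index determines the sample efficiency, which is $\min(1,2/\alpha)$. Within the Gambel family, optimality is obtained either by taking $aq\le2$ and learning the scale, or by learning $b$ as in Proposition 1(iii).

The results have several limits. The design is isotropic Gaussian, and the regime $n\asymp p$ is not covered. Errors are identified up to an additive $o(1)$, so no rate is given when $T_n\to0$. We have not shown that Theorem 1(ii) holds at every regular sample size, nor that Gibbs samplers mix rapidly when the hazard is decreasing.

---

# Supplement

## S.1 Proofs

We use two published results.

- **Gaussian matrices** (Davidson and Szarek, 2001, Theorem II.13). For a standard Gaussian $d_1\times d_2$ matrix with $d_1\ge d_2$, all singular values lie within $\sqrt{d_2}+u$ of $\sqrt{d_1}$ with probability at least $1-2e^{-u^2/2}$.
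- **Negative association** (Joag-Dev and Proschan, 1983). If $(Y_i)$ is a uniformly random permutation of fixed numbers and the $f_i$ are non-negative and non-decreasing, then $\mathbb E\prod_i f_i(Y_i)\le\prod_i\mathbb Ef_i(Y_i)$.

### S.1.1 Proof of Proposition 1

*Every symmetric prior satisfies (P2) with $\lambda=1$.* On the event in (P2), at most $|S|+M^2/\eta^2\le Ne^{o(L)}$ entries exceed $\eta$ in magnitude. Given the unordered magnitudes, these entries include $S$ with probability at most $(Ne^{o(L)}/p)^{|S|}$.

*A criterion for (P1).* Let the $\theta_j$ be i.i.d. and symmetric. Suppose that

- (a) $p\,\mathbb E\min(N\theta_1^2,1)=o(N)$;
- (b) for all fixed $\delta,M>0$ and large $N$, the density of $\theta_1$ is at least $e^{-\lambda'L}\sqrt m\,(1+\sqrt m|x|)^{-C}$ on $\delta/\sqrt m\le|x|\le M+1$.

Let $\vartheta$ be as in (P1). By (a), all entries outside its support are at most $N^{-1/2}$ in magnitude with probability $e^{-o(N)}$. Conditionally on this, their sum of squares has mean $o(1)$.

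On the support, require that $\theta_j$ have the sign of $\vartheta_j$ and that $\sqrt m(|\theta_j|-|\vartheta_j|)\in[\delta,2\delta]$. These entries contribute at most $4M\delta^2$ to $\|\theta-\vartheta\|^2$. By (b), the requirement has probability at least
$$(\delta e^{-\lambda'L})^k\exp\{-C(2\delta k+\sqrt m\|\vartheta\|_1)\}\ge e^{-\lambda'Lk-O(m)}.$$
Taking $\delta$ small gives $\Pi(\|\theta-\vartheta\|\le\varepsilon)\ge e^{-\lambda'Lk-o(N)}$. The constraint on $v$ costs a constant factor. Since $Lk\le MN$, it suffices to have this bound for every $\lambda'>\lambda$.

*Part (ii).* The hazard condition gives $\mathbb P(|\omega|>x)=x^{-\alpha+o(1)}$ and a density $x^{-1-\alpha+o(1)}$. As $\tau\sqrt N=e^{-(\lambda/\alpha+o(1))L}$, we have $\mathbb P(|\theta_1|>\eta)=e^{-\lambda L+o(L)}$, which proves (P2). Integrating the tail,
$$\mathbb E\min(N\theta_1^2,1)\le(\tau\sqrt N)^{\min(\alpha,2)-o(1)}=o(e^{-L}),$$
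which is (a). For any $\alpha'>\alpha$, the density on the range in (b) is eventually at least
$$\sqrt m\,(\tau\sqrt m)^{\alpha'}(\sqrt m|x|)^{-1-\alpha'}.$$
This gives (b) for every $\lambda'>\lambda$.

*Part (i).* Fix $\lambda'>\max(1,\alpha/2)$ and put $\tau_0=N^{-1/2}e^{-\lambda'L/\alpha}$. The event that the global scale lies in $[\tau_0/2,\tau_0]$ and $|v-v_0|\le\varepsilon$ has probability at least $e^{-O(\log p)}=e^{-o(N)}$. The estimates of part (ii) are uniform on this event, so (P1) follows.

It remains to prove (P2) for $\alpha>2$, and we do so conditionally on the global scale $\tau$. Let $4c=\mathbb P(|\omega|>1)$.

- If $\tau^2\le M^2/(cp)$, then $\mathbb P(|\theta_1|>\eta\mid\tau)\le e^{-(\alpha/2-o(1))L}$.
- Otherwise $\|\theta_{S^c}\|\le M$ forces fewer than $cp$ of the $|\omega_j|$, $j\notin S$, to exceed one. This has probability at most $e^{-c'p}$, which suffices because $L|S|=o(p)$.

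*Part (iii).* Only (P1) is needed. Restrict $b$ to $[b_0/2,b_0]$ with $b_0=N/(p\log^2p)=e^{-L-o(L)}$, at a cost $e^{-O(\log p)}$. Since $1/\mathrm B(a,b)\asymp b$,
$$\mathbb P(Y>y)\le Cb\{1+\log_+(1/y)\}.$$
Hence $\mathbb P(|\theta_1|>1/p)\le C'b\log p$, and
$$\mathbb E\min(N\theta_1^2,1)\le N/p^2+C'b\log p=o(N/p).$$
Restricting to $1\le|\zeta|\le2$ and using $b\log p\to0$, the density of $\theta_1$ is at least $cb/|x|$ on $1/p\le|x|\le M+1$. This gives (b) for every $\lambda'>1$. ∎

### S.1.2 Auxiliary lemmas

Throughout, $n\asymp N$. Define
$$T(S)=\|\theta^*_{S^c}\|^2,\qquad F_n(S)=\tfrac n2\log\{\sigma^2+T(S)\}+\lambda L|S|,$$
and $V(n)=\min_SF_n(S)=F_n(S_n)$. Note that $V(n)=O(N)$ and $k_n=O(m)$. Normalise the likelihood and its integral as
$$\Lambda(\theta,v)=v^{-n/2}\exp\Big\{\frac n2-\frac{\|y-X\theta\|^2}{2v}\Big\},\qquad Z(E)=\int_E\Lambda\,d\Pi .$$
Write $Z$ for the integral over the whole space.

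Let $A$ index the $K=\lceil N/\sqrt L\rceil$ largest entries of $\theta^*$, and put $\beta=\theta^*_{A^c}$. Then $m\ll K\ll N$ and $\|\beta\|_\infty\le B/\sqrt K$.

**Lemma 1.** *Assume (P1). For deterministic $S$ with $|S|=O(m)$ and any $\varepsilon>0$,*
$$\log Z(\|\theta-\theta^*_S\|\le\varepsilon)\ge-F_n(S)-o_P(N).$$
*Also $\mathbb E\log Z\ge-V(n)-o(N)$.*

*Proof.* Let $v_0=\sigma^2+T(S)$. For small $\delta$, let $\nu$ be the prior conditioned on $\|\theta-\theta_S^*\|\le\delta$ and $|v-v_0|\le\delta$. By (P1) and Jensen's inequality, the left side is at least
$$-\lambda L|S|-o(N)+\int\log\Lambda\,d\nu .$$
The integral is a sum of $n$ i.i.d. terms with bounded variance and mean
$$-\frac12\int\Big\{\log v+\frac{\sigma^2+\|\theta-\theta^*\|^2}{v}-1\Big\}d\nu=-\frac12\log v_0+O(\delta).$$
Both claims follow on letting $\delta\to0$, the second with $S=S_n$. ∎

The next lemma says that a symmetric prior cannot align itself with the small coefficients.

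**Lemma 2.** *Let $g$ be a uniformly random signed permutation. For fixed $M,\varepsilon,s>0$ and large $N$,*
$$\sup_{\|u\|\le M}\mathbb P(|\langle gu,\beta\rangle|>\varepsilon)\le e^{-sN}.$$

*Proof.* The entries of $u$ exceeding $m^{-1/2}$ in magnitude have $\ell_1$-norm at most $M^2\sqrt m$. They contribute at most $M^2B\sqrt{m/K}=o(1)$. We may therefore assume $\|u\|_\infty\le m^{-1/2}$, so that $N|u_i\beta_j|\le BL^{3/4}$.

Fix $c>0$ and average over the signs. Negative association and $\cosh x\le1+x^2e^{|x|}$ give
$$\mathbb Ee^{cN\langle gu,\beta\rangle}\le\prod_i\frac1p\sum_j\cosh(cNu_i\beta_j)\le\exp\big\{Nc^2M^2B^2e^{-L+cBL^{3/4}}\big\}=e^{o(N)}.$$
Apply Markov's inequality with $c$ large. ∎

Let $P$ be the orthogonal projection onto $W=\mathbb R^A+\operatorname{span}(\beta)$, which contains $\theta^*$. Put
$$D=\sigma^2+\|P(\theta-\theta^*)\|^2,\qquad w=v+\|(I-P)\theta\|^2 ,$$
so that
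$$D+w=\sigma^2+v+\|\theta-\theta^*\|^2. \tag{S.1}$$
Since $\dim W=o(n)$, there is $\delta_N\to0$ such that the event
$$G=\{\|Xh+cz\|^2\ge(1-\delta_N)\,n\,(\|h\|^2+c^2)\ \text{ for all }h\in W,\ c\in\mathbb R\}$$
has probability tending to one. Define the deterministic measure $Q(E)=\mathbb E[1_GZ(E)]$. By Markov's inequality, $Z(E)=O_P(Q(E))$ for deterministic sets $E$.

**Lemma 3.** *Let $\psi(x)=x-1-\log x\ge0$. Uniformly in $(\theta,v)$,*
$$dQ\le e^{-H+o(N)}\,d\Pi,\qquad H=\frac n2\Big\{\log D+\psi\Big(\frac{(1-\delta_N)D}{w}\Big)\Big\}. \tag{S.2}$$
*For every $s>0$ there are $M$ and $\varepsilon_N\to0$ such that the set*
$$\Omega=\{\|\theta\|\le M,\ v\le M,\ |\langle\theta,\beta\rangle|\le\varepsilon_N\}$$
*satisfies $\int_{\Omega^c}(1+\|\theta\|)\,dQ\le e^{-sN}$ for large $N$.*

*Proof.* The pair $(XP,z)$ determines $y$ and $G$. It is independent of $X(I-P)\theta\sim\mathcal N(0,\|(I-P)\theta\|^2I_n)$. Gaussian convolution gives
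$$\mathbb E[\Lambda\mid XP,z]=w^{-n/2}\exp\Big\{\frac n2-\frac{\|XP(\theta^*-\theta)+\sigma z\|^2}{2w}\Big\}.$$
On $G$ the squared norm is at least $(1-\delta_N)nD$, which proves (S.2).

Since $\psi(x)\ge\log(1+1/x)-1$, we have $H\ge\frac n2\{\log(D+w)-1\}$. By (S.1), for large $M$ this handles the region where $\|\theta\|>M$ or $v>M$.

Also $H\ge-O(N)$ everywhere. Symmetry of $\Pi$ and Lemma 2 therefore handle $\{\|\theta\|\le M,\ |\langle\theta,\beta\rangle|>\varepsilon\}$ for each fixed $\varepsilon$. A diagonal argument provides $\varepsilon_N$. ∎

We always take $s$ large enough for $\Omega^c$ to be negligible in the comparison at hand. Put
$$U(\theta)=\|\theta_A-\theta^*\|^2,\qquad S(\theta)=\{j\in A:\ |\theta_j|>N^{-1/2}\}.$$
We have $\|P(\theta-\theta^*)\|^2\ge U-2\langle\theta,\beta\rangle$ and $\|\theta_{A\setminus S(\theta)}\|^2\le K/N\to0$. Hence, uniformly on $\Omega$ and with $S=S(\theta)$,
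$$D\ge\sigma^2+U-o(1),\qquad U=T(S)+\|\theta_S-\theta^*_S\|^2+o(1). \tag{S.3}$$

**Lemma 4.** *If $n$ is regular and $F_n(S)\le V(n)+o(N)$, then $T(S)-T_n\to0$ and $\|\theta_S^*-\vartheta_n\|\to0$.*

*Proof.* Choose positive $\varepsilon\to0$ with $F_n(S)\le V(n)+\varepsilon^2N$, and let $n'=n\pm\varepsilon N$. We have $F_{n'}(S)\ge F_{n'}(S_{n'})$ and $F_n(S)\le F_n(S_{n'})+\varepsilon^2N$. Subtracting,
$$\pm\log\frac{\sigma^2+T(S)}{\sigma^2+T_{n'}}\ge-2\varepsilon .$$
Regularity gives the first claim.

Concavity of the logarithm gives
$$F_n(S\cup S_n)+F_n(S\cap S_n)\le F_n(S)+F_n(S_n).$$
So the first claim applies to both the union and the intersection. Therefore
$$\|\theta^*_S-\vartheta_n\|^2=T(S\cap S_n)-T(S\cup S_n)\to0.\qquad∎$$

### S.1.3 Proof of Theorem 1

**Part (i).** Fix $\varepsilon>0$ and let
$$E=\Omega\cap\{H+\lambda L|S(\theta)|>V(n)+\varepsilon N\}.$$
Split $E$ according to the $2^K=e^{o(N)}$ possible values $S$ of $S(\theta)$, and fix a large constant $M'$.

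- If $|S|\le M'm$, then (S.2) and (P2) bound the $Q$-measure of the piece by $e^{-V(n)-\varepsilon N+o(N)}$.
- If $|S|>M'm$, apply (P2) to a subset of size $\lfloor M'm\rfloor$ and use $H\ge-O(N)$. The same bound follows when $M'$ is large.

Lemma 1 gives $Z\ge e^{-V(n)-o_P(N)}$. Together with Lemma 3, this yields
$$\Pi_n(E)\to0,\qquad \int_{\Omega^c}(1+\|\theta\|)\,d\Pi_n\to0 \tag{S.4}$$
in probability. In particular, the posterior mean exists with probability tending to one.

As $\varepsilon$ is arbitrary, a posterior draw with $S=S(\theta)$ satisfies
$$V(n)+o_P(N)\ \ge\ H+\lambda L|S|\ \ge\ F_n(S)-o_P(N)\ \ge\ V(n)-o_P(N).$$
The middle inequality uses (S.3) and $\psi\ge0$. Every inequality must therefore be tight up to $o_P(N)$. It follows that
$$F_n(S)=V(n)+o_P(N),\qquad \|\theta_S-\theta^*_S\|=o_P(1),$$
$$D=\sigma^2+T(S)+o_P(1),\qquad w/D=1+o_P(1).$$
By Lemma 4, $\|\theta_A-\vartheta_n\|=o_P(1)$, and both $D$ and $w$ equal $\sigma^2+T_n+o_P(1)$. The three claims now follow from $S_n\subseteq A$, from $\langle\theta,\beta\rangle=o_P(1)$, and from (S.1).

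**Part (ii).** Part (i) leaves open that the posterior mean has a component orthogonal to the signal. We show that such a component would increase the predictive loss, and that the total predictive loss leaves no room for this. Summing over sample sizes is the device of Barron (1987) and of the area argument in Reeves et al. (2019).

Let $\mathrm{KL}_n$ be the Kullback–Leibler divergence from the true law of a new pair $(x,y)$ to its posterior predictive law. Put $I_n=\frac12\log(1+T_n/\sigma^2)$.

*Step 1: the total loss.* By the chain rule and Lemma 1 at sample size $N$,
$$\sum_{n=0}^{N-1}\mathbb E\,\mathrm{KL}_n=-\tfrac N2\log\sigma^2-\mathbb E\log Z\le V(N)-\tfrac N2\log\sigma^2+o(N).$$
Also $V(0)=0$, with $k_0=0$, and $V(n+1)-V(n)\le\frac12\log(\sigma^2+T_n)$. Hence
$$\sum_{n=0}^{N-1}(\mathbb E\,\mathrm{KL}_n-I_n)\le o(N). \tag{S.5}$$

*Step 2: the loss at a regular $n$.* We claim that, with $c_\varepsilon=\varepsilon^4/\{32(\sigma^2+B^2)^2\}$,
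$$\liminf\big\{\mathbb E\,\mathrm{KL}_n-I_n-c_\varepsilon\mathbb P(\|\hat\theta_n-\vartheta_n\|>\varepsilon)\big\}\ge0. \tag{S.6}$$
Write $h=\theta-\vartheta_n$, $\hat h=\hat\theta_n-\vartheta_n$ and $d=\theta^*-\vartheta_n$. Passing to a subsequence, assume $T_n\to T$ and put $w_0=\sigma^2+T$. By part (i), under the posterior,
$$\langle h,d\rangle\to0,\qquad v+\|h\|^2\to w_0 .$$
Along a further subsequence, these limits in posterior probability and the second limit in (S.4) hold for almost every realisation of the data. Fix such a realisation. Then $\langle\hat h,d\rangle\to0$.

If $\|\hat h\|>\varepsilon$, let $u=\hat h/\|\hat h\|$. Otherwise let $u$ be any unit vector orthogonal to $d$. In both cases $\langle u,d\rangle\to0$. Any subsequence has a further one along which the same case always occurs and the posterior law of $\langle h,u\rangle$ converges to some $\nu$. This limit is supported on $[-\sqrt{w_0},\sqrt{w_0}]$. In the first case its mean is at least $\varepsilon$, by (S.4).

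Consider the statistic
$$(Y_1,Y_2,Y_3)=(x'd,\ x'u,\ y-x'\vartheta_n).$$
Let $G_c$ be the centred bivariate normal law with variances $1,w_0$ and covariance $c$, and let $G_\nu=\int G_c\,\nu(dc)$. The statistic has the following weak limits.

- Under the true law, $Y_1\sim\mathcal N(0,T)$, $Y_3=Y_1+\sigma z$, and $Y_2$ is an independent standard normal. In particular $(Y_2,Y_3)\sim G_0$.
- Under the predictive law, $Y_1\sim\mathcal N(0,T)$ is independent of $(Y_2,Y_3)\sim G_\nu$.

Data processing, weak lower semicontinuity and the chain rule for the divergence give
$$\liminf \mathrm{KL}_n\ge\tfrac12\log(1+T/\sigma^2)+\mathrm{KL}(G_0\,\|\,G_\nu).$$
Under $G_c$ we have $\mathbb EY_2^2Y_3^2=w_0+2c^2\le3w_0$. In the first case, Cauchy–Schwarz therefore gives
$$\varepsilon^2\le\Big(\int y_2y_3\,d(G_\nu-G_0)\Big)^2\le4w_0\|G_\nu-G_0\|_1 ,$$
and Pinsker's inequality gives $\mathrm{KL}(G_0\|G_\nu)\ge c_\varepsilon$. Thus, almost surely,
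$$\liminf\{\mathrm{KL}_n-I_n-c_\varepsilon1(\|\hat h\|>\varepsilon)\}\ge0 .$$
The expression is bounded below, so Fatou's lemma proves (S.6).

*Step 3: averaging.* Take any sequence of signals. By Helly's theorem, every subsequence has a further one along which $t\mapsto T_{tN}$ converges pointwise to a monotone function. At each continuity point $t$ of the limit, $n=\lfloor tN\rfloor$ is regular. So (S.6) holds for almost every $t\in(0,1)$. Integrating over $t$ with Fatou's lemma and comparing with (S.5) gives
$$\frac1N\sum_{n<N}\mathbb P(\|\hat\theta_n-\vartheta_n\|>\varepsilon)\to0 .$$
The sequence of signals was arbitrary, so the convergence is uniform. ∎

### S.1.4 Proof of Theorem 2

Let $\Pi^\circ$ be the law of $(\theta^\circ,\sigma^2)$, with integrated likelihood $Z^\circ$. It is symmetric, so it satisfies (P2) with $\lambda=1$. The proof of Theorem 1(i) used (P1) only to bound the integrated likelihood from below, and we obtain that bound by comparison.

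Let $Z$ belong to a prior of price one, such as the Horseshoe. When the data are generated from $\Pi^\circ$, we have $\mathbb E(Z/Z^\circ)=1$. The ratio is invariant under signed permutations of the columns of $X$, so it has the same law under $\theta^*$. Lemma 1 now gives
$$\log Z^\circ\ge\log Z-O_P(1)\ge-V(n)-o_P(N).$$

Hence (3) holds for $\Pi^\circ$ with $v=\sigma^2$. By symmetry, a posterior draw satisfies $\|\theta-\theta^\circ\|^2=2T_n^\circ+o_P(1)$. Given the data, $\theta^\circ$ is itself an independent posterior draw. So two independent draws are at squared distance $2T^\circ_n+o_P(1)$.

Suppose the theorem fails. Then, along a subsequence and with probability bounded away from zero, the ball of squared radius $T_n^\circ-\varepsilon$ about $\tilde\theta$ has posterior mass at least some $c>0$. Two independent draws conditioned on this ball have mean squared distance at most $2T_n^\circ-2\varepsilon$. But conditioning multiplies probabilities by at most $c^{-2}$, so their squared distance is still $2T_n^\circ+o_P(1)$. This is a contradiction.

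For an equivariant estimator, the law of the loss is the same at every signed permutation of $\theta^*$. ∎

### S.1.5 Proof of Proposition 2

Along a subsequence let $k_n/m\to x$ and $T_n\to T$. Monotonicity gives $T\ge\ell(x)$. Comparing $k_n$ with $\lfloor x'm\rfloor$ for every $x'>0$,
$$\Phi_t(x)\le\tfrac t2\log(\sigma^2+T)+\lambda x\le\min\Phi_t .$$
If the minimiser is unique, then $x=x_t$ and $T=\ell(x_t)$. This applies to every sequence with $n/N\to t$, so $n$ is regular.

Let $\bar x=\sup\{x:r(x)>0\}$, with $\bar x=0$ if the set is empty. The function $f=\log(\sigma^2+\ell)$ has right derivative $-r$ and is constant beyond $\bar x$. The hazard is decreasing exactly when $f$ is strictly convex on $(0,\bar x)$. In that case $x_t$ is unique, has the stated form, and is continuous in $t$.

Conversely, suppose the minimiser is unique for all $t$. Then $x_t$ is continuous, and it tends to $0$ as $t\to0$ and to $\bar x$ as $t\to\infty$. Every point of $(0,\bar x)$ is therefore the only contact point of a supporting line of $f$, so $f$ is strictly convex there.

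Thus, if $r$ is not decreasing, some $\Phi_t$ has minimisers $x<x'$, and necessarily $\ell(x)>\ell(x')$. Minimisers are at most $x$ for smaller $t$ and at least $x'$ for larger $t$. This is a jump. ∎

### S.1.6 Proof of Theorem 3

Fix $0<x_1<x_0<x_2$ with $\Phi_t(x_0)>\max\{\Phi_t(x_1),\Phi_t(x_2)\}$. Then $\ell(x_2)<\ell(x_0)$. By convexity, $\ell(x)>\ell(x_0)$ for all $x<x_0$.

Let $E=\{U(\theta)>\ell(x_0)\}$. It contains a ball of fixed radius about the best $\lfloor x_1m\rfloor$-term approximation of $\theta^*$. Its complement contains such a ball for $x_2$. By Lemma 1,
$$\min\{Z(E),Z(E^c)\}\ge\exp\big[-N\max\{\Phi_t(x_1),\Phi_t(x_2)\}-o_P(N)\big]. \tag{S.7}$$

The likelihood does not involve $\gamma$, so $Z$, $Q$ and Lemma 3 extend to sets of values of $(\theta,\gamma,v)$. Let $\eta=N^{-1/2}L^{-2/q}$, and let $\Gamma$ be the number of $j\in A$ with $\gamma_j>\eta$. For $0<x<x_0$ put
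$$E_1=E\cap\{\Gamma\ge xm\},\qquad E_2=E^c\cap\{\Gamma<xm\}.$$

*The set $E_1$.* Let $c=\mathbb P(|\zeta_1|>1)$. By independence,
$$c^{|S|}\,\Pi\Big(\min_{j\in S}\gamma_j>\eta,\ \|\theta_{S^c}\|\le M\Big)\le\Pi\Big(\min_{j\in S}|\theta_j|>\eta,\ \|\theta_{S^c}\|\le M\Big).$$
Apply (P2) and sum over $S\subseteq A$ of size $\lceil xm\rceil$. This gives $\Pi(E_1\cap\Omega)\le e^{-\lambda xN+o(N)}$. On $E_1\cap\Omega$, (S.3) gives $D\ge\sigma^2+\ell(x_0)-o(1)$. So, by Lemma 3,
$$Q(E_1)\le\exp\big[-N\{\Phi_t(x_0)-\lambda(x_0-x)\}+o(N)\big]. \tag{S.8}$$

*The set $E_2$.* Fix $x'\in(x,x_0)$. On $E_2\cap\Omega$, (S.3) gives $T(S(\theta))\le\ell(x_0)+o(1)$, so $|S(\theta)|\ge x'm$ for large $N$. At least $(x'-x)m$ indices $j\in A$ then have $|\theta_j|>N^{-1/2}$ and $\gamma_j\le\eta$, and hence $|\zeta_j|>L^{2/q}$. This has prior probability at most
$$2^Ke^{-c'mL^2}=e^{-c'NL+o(N)}.$$
So (S.8) also holds for $E_2$.

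*The flow.* Run the sampler in stationarity, and suppose an iteration moves $\theta$ from $E$ to $E^c$. The states just before and just after the update of $\theta$ share the same $\gamma$. Either the first is in $E_1$ or the second is in $E_2$. Both have the posterior law, so the move has probability at most $\{Z(E_1)+Z(E_2)\}/Z$. By stationarity, the reverse move has the same probability.

Let $\varphi=\{Z(E_1)+Z(E_2)\}/\min\{Z(E),Z(E^c)\}$. Start the chain from the posterior conditioned on the less probable of $E$ and $E^c$. It leaves that set within $i$ iterations with probability at most $i\varphi$. The mixing time is therefore at least $1/(4\varphi)$. The stated bound follows from (S.7) and (S.8), on taking $x$ close to $x_0$ and the triple close to optimal.

Finally, if $r$ is non-increasing, every $\Phi_t$ is convex and has no barrier. Otherwise $\log(\sigma^2+\ell)$ lies strictly above one of its chords somewhere, and that chord has slope $-c<0$. Then $\Delta_t>0$ for all $t$ near $2\lambda/c$. ∎

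### S.1.7 Proof of Proposition 3

*False selections.* We show by induction that $|J_i\setminus A|=o_P(m)$. Suppose $|J_i\setminus A|\le m_i$ with probability tending to one, where $m_i=o(m)$ is deterministic.

The subspaces $W_J=\mathbb R^{A\cup J}+\operatorname{span}(\theta^*)$ with $|J|\le m_i$ number $e^{o(N)}$ and have dimension $o(N)$. By the Gaussian matrix bound, the map $(h,c)\mapsto(Xh+cz)/\sqrt n$ is an isometry up to a factor $1+o_P(1)$, uniformly over the spaces $W_J\times\mathbb R$.

Let $P_J$ project onto $W_J$. Taking $J=J_i\setminus A$ and using the normal equations gives
$$\theta^i=\theta^*_{J_i}+o_P(1),\qquad \frac{\|e_i\|^2}{n}=\sigma^2+T(J_i)+o_P(1),\qquad \frac{P_JX'e_i}{n}=\theta^*_{J_i^c}+o_P(1), \tag{S.9}$$
with the vector errors measured in Euclidean norm.

For each fixed $J$, the matrix $X(I-P_J)$ is independent of the space $XW_J+\operatorname{span}(z)$, which has dimension $o(N)$. For fixed $\delta>0$ there are $e^{\delta N+o(N)}$ pairs $(J,J')$ with $|J'|=\lceil\delta m\rceil$. The Gaussian matrix bound therefore gives
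$$\|((I-P_J)X'e)_{J'}\|\le\{\sqrt{2\delta}+o_P(1)\}\sqrt N\,\|e\|,$$
uniformly over these pairs and over $e$ in that space.

If $J'\subseteq A^c$, then $\|\theta^*_{J'}\|^2=O(m/K)\to0$. With (S.9), this yields
$$\|(X'e_i)_{J'}\|^2\le\{2\delta+o_P(1)\}N\|e_i\|^2 .$$
If all of $J'$ were newly selected, the left side would exceed $2\mu\delta N\|e_i\|^2$. Since $\mu>1$ and $\delta$ is arbitrary, the induction is complete.

*Progress.* On $A$, the vectors $X'e_i$ and $P_JX'e_i$ agree. By (S.9), for any fixed $\delta>0$, the indices $j\in A\setminus J_{i+1}$ with
$$m\,\theta_j^{*2}\ge(1+\delta)\,\frac{2\mu}{t}\,\{\sigma^2+T(J_i)\}$$
carry a sum of squares $o_P(1)$.

In particular $T(J_1)\le\ell(x)+O(x)+o_P(1)$ for every $x>0$. Hence $T(J_1)\le\ell(0)+o_P(1)$.

Each of the $\lfloor xm\rfloor$ largest entries satisfies $m\theta_j^{*2}\ge r(x)\{\sigma^2+\ell(x)\}-o(1)$. So, whenever $r(x)>2\mu^2/t$,
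$$\sigma^2+T(J_i)\le\mu\{\sigma^2+\ell(x)\}+o_P(1)\quad\Longrightarrow\quad T(J_{i+1})\le\ell(x)+o_P(1).$$
As $r$ is decreasing and $\ell$ is continuous, finitely many stages reach any such $x$. As $\mu\downarrow1$, these values exhaust $(0,x_t)$, where $x_t$ is taken with $\lambda=1$. If $x_t=0$, the first stage suffices. Proposition 2 and (S.9) complete the proof. ∎
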